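# A contraction proof of the convergence of the relaxed generalized Newton iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao, Shi and Zhu showed that the relaxed generalized Newton (RGN) iteration method for $Ax-B|x|=b$, with parameter $\theta\ge0$, converges globally and linearly if $(1+\theta)\|(A-\theta BD)^{-1}\|_2\|B\|_2<1$ for every diagonal sign matrix $D$. We give a one-paragraph proof. When $D$ is held fixed, the iteration step extends to a contraction of the whole space, and its fixed point does not depend on $D$. This yields existence, uniqueness and linear convergence together, without an error recursion or a separate solvability theorem. The proof works in every $p$-norm and needs only that each $A-\theta BD$ is nonsingular with $(1+\theta)\|(A-\theta BD)^{-1}B\|<1$.

**Keywords:** generalized absolute value equations; Newton method; relaxation; contraction; global convergence

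**Mathematics Subject Classification:** 65H10, 65F10

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we study the generalized absolute value equations (GAVE)

$$Ax-B|x|=b, \tag{1.1}$$

in which $|x|$ is taken entry by entry. The case $B=I$ is known as the absolute value equations (AVE). A main source of such systems is the linear complementarity problem $z\ge0$, $w=Mz+r\ge0$, $z^Tw=0$. The substitution $z=|x|-x$, $w=|x|+x$ turns it into (1.1) with $A=M+I$, $B=M-I$ and $b=r$. Criteria for unique solvability can be found in [1–3].

Write $D(x)=\operatorname{diag}(\operatorname{sign}(x))$, and let $\mathcal D$ be the finite set of $n\times n$ diagonal matrices with diagonal entries in $\{-1,0,1\}$. The generalized Newton (GN) iteration method $(A-BD(x^k))x^{k+1}=b$ is due to Mangasarian [4] for the AVE, and was extended and analyzed further in [5–8]. Cao, Shi and Zhu [9] added a parameter $\theta\ge0$ and obtained the RGN iteration method

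$$(A-\theta BD(x^k))x^{k+1}=b+(1-\theta)B|x^k|,\qquad k=0,1,2,\dots. \tag{1.2}$$

Their main result [9, Theorem 3.1] states that (1.2) converges linearly to a solution of (1.1), for every $x^0$, provided that

$$\lambda_{\min}(A^TA)>\theta^2\lambda_{\max}(B^TB) \tag{1.3}$$

and

$$\|(A-\theta BD)^{-1}\|_2\,\|B\|_2<\frac1{1+\theta}\quad\text{for all }D\in\mathcal D. \tag{1.4}$$

The proof in [9] follows the same plan as the proofs for the GN iteration method in [6, 8]. One starts from a solution $x^*$, adds and subtracts terms to express $x^{k+1}-x^*$ through $x^k-x^*$ and $|x^k|-|x^*|$, and estimates the result. The existence of $x^*$ has to be settled separately. It is taken for granted in the proof in [9], and quoted from the literature in [6, 8]. For a related piecewise linear system, Barrios et al. [10] prove existence with an auxiliary contraction before turning to the Newton iterates. The contraction principle cannot be applied directly to (1.2), because the map $x^k\mapsto x^{k+1}$ may be discontinuous even under (1.3) and (1.4).

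In this paper, we view each RGN step as an application of one of finitely many contractions, all of which have (1.1) as their fixed point equation. This single observation replaces both the derivation of the error recursion and the separate solvability argument. Condition (1.3) is not used.

The ingredients are known. The contractions have the form $x\mapsto(A+\Omega)^{-1}(\Omega x+B|x|+b)$ of the modified Newton-type iteration of Wang, Cao and Chen [11], here with $\Omega=-\theta BD$. For a fixed $\Omega$, Li and Chen [12, Corollary 3.2] obtained convergence together with unique solvability when $\|(A+\Omega)^{-1}\Omega\|_2+\|(A+\Omega)^{-1}B\|_2<1$. The constant $1+\theta$ comes from the same triangle inequality as in [9]. Our contribution is to reduce the RGN iteration method, whose matrix changes from step to step, to such maps.

Section 2 fixes notation and discusses when the method is well defined. Section 3 proves the main theorem and recovers the other convergence conditions of [9]. Section 4 gives two examples, and Section 5 concludes.

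## 2. The relaxed generalized Newton iteration method

The scheme (1.2) is the GN iteration method for $\theta=1$ and the Picard iteration method [2] for $\theta=0$.

Throughout, $\|\cdot\|$ is a fixed $p$-norm, $1\le p\le\infty$, or the matrix norm it induces. Comparing entries gives

$$\big\||x|-|y|\big\|\le\|x-y\|,\qquad \|Dx\|\le\|x\|\qquad(x,y\in\mathbb R^n,\ D\in\mathcal D). \tag{2.1}$$

The only outside result we use is the contraction principle: *a map $\mathbb R^n\to\mathbb R^n$ with a Lipschitz constant less than $1$ has exactly one fixed point.*

The next statement is a standard perturbation bound. It gives a convenient test for (1.2) to be well defined, but is not needed for the main theorem.

**Theorem 2.1.** *Let $\theta\ge0$, let $A$ be nonsingular, and put $s=\|A^{-1}B\|$. If $\theta s<1$, then for every $D\in\mathcal D$ the matrix $A-\theta BD$ is nonsingular and*

$$\|(A-\theta BD)^{-1}B\|\le\frac{s}{1-\theta s}. \tag{2.2}$$

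*Proof.* If $(A-\theta BD)v=Bw$, then $v=A^{-1}B(w+\theta Dv)$, so $(1-\theta s)\|v\|\le s\|w\|$. Taking $w=0$ gives nonsingularity, and taking $w$ arbitrary gives (2.2). □

**Remark 2.1.** Condition (1.3) says that $A$ is nonsingular and $\theta\|A^{-1}\|_2\|B\|_2<1$. Hence Theorem 2.1 contains [9, Theorem 2.1]. It also follows that (1.3) is implied by the case $D=0$ of (1.4).

## 3. Convergence analysis

We treat general matrices first, and then symmetric positive definite $A$.

### 3.1. General sufficient convergence conditions

**Theorem 3.1.** *Let $\theta\ge0$. Suppose that $A-\theta BD$ is nonsingular for every $D\in\mathcal D$ and that*

$$q:=(1+\theta)\max_{D\in\mathcal D}\|(A-\theta BD)^{-1}B\|<1. \tag{3.1}$$

*Then the GAVE (1.1) has exactly one solution $x^*$, and for every $x^0\in\mathbb R^n$ the RGN iterates (1.2) satisfy*

$$\|x^{k+1}-x^*\|\le q\,\|x^k-x^*\|,\qquad k=0,1,2,\dots.$$

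*Proof.* Fix $D\in\mathcal D$. Subtracting $\theta BDx$ from both sides of $Ax=b+B|x|$ shows that (1.1) is equivalent to

$$x=T_D(x):=(A-\theta BD)^{-1}\big(b+B(|x|-\theta Dx)\big).$$

By (2.1), the map $x\mapsto|x|-\theta Dx$ is $(1+\theta)$-Lipschitz, so $T_D$ is $q$-Lipschitz. By the contraction principle, (1.1) has exactly one solution $x^*$, and since $D$ was arbitrary, every $T_D$ fixes $x^*$. For $D=D(x^k)$ we have $Dx^k=|x^k|$, so (1.2) reads $x^{k+1}=T_D(x^k)$. Therefore

$$\|x^{k+1}-x^*\|=\|T_D(x^k)-T_D(x^*)\|\le q\,\|x^k-x^*\|.\qquad\square$$

**Remark 3.1.** The set $\mathcal D$ is finite and $\|(A-\theta BD)^{-1}B\|_2\le\|(A-\theta BD)^{-1}\|_2\|B\|_2$. Thus (1.4) implies (3.1) for $p=2$, and Theorem 3.1 contains [9, Theorem 3.1] in full. At step $k$ the proof gives the factor $(1+\theta)\|(A-\theta BD(x^k))^{-1}B\|$, so the stepwise estimate [9, (3.4)] is recovered as well. The contraction principle serves only to supply $x^*$. If a solution is taken as given, as in [9], the proof uses nothing beyond (2.1).

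The second convergence theorem of [9] is contained in the following consequence.

**Theorem 3.2.** *Let $\theta\ge0$ and let $A$ be nonsingular. If*

$$s=\|A^{-1}B\|<\frac1{1+2\theta},$$

*then the RGN iteration method is well defined and the conclusions of Theorem 3.1 hold, with $q\le(1+\theta)s/(1-\theta s)<1$.*

*Proof.* The hypothesis reads $(1+\theta)s<1-\theta s$. Hence Theorem 2.1 applies, and (2.2) gives (3.1). □

The choices $\theta=1$ and $\theta=0$ give the two special cases.

**Corollary 3.1.** *Suppose that either $A-BD$ is nonsingular with $\|(A-BD)^{-1}B\|<1/2$ for all $D\in\mathcal D$, or $A$ is nonsingular with $\|A^{-1}B\|<1/3$. Then (1.1) has a unique solution, and the GN iterates converge to it linearly for every $x^0$.*

**Corollary 3.2.** *Suppose that $A$ is nonsingular with $\|A^{-1}B\|<1$. Then (1.1) has a unique solution, and the Picard iterates converge to it linearly for every $x^0$.*

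### 3.2. The symmetric positive definite case

**Theorem 3.3.** *Let $A$ be symmetric positive definite with smallest eigenvalue $\mu_{\min}$, let $\tau=\|B\|_2$, and let $\theta\ge0$. If $\mu_{\min}>(1+2\theta)\tau$, then the RGN iteration method is well defined and the conclusions of Theorem 3.1 hold in the Euclidean norm.*

*Proof.* We have $\|A^{-1}B\|_2\le\tau/\mu_{\min}<1/(1+2\theta)$, so Theorem 3.2 applies. □

For such $A$, the condition becomes $\mu_{\min}>3\tau$ for the GN iteration method and $\mu_{\min}>\tau$ for the Picard iteration method. This recovers Theorem 3.3 and Corollaries 3.3 and 3.4 of [9].

## 4. Examples

In both examples, $\theta>0$ and $a>1+2\theta$. The first shows why $D$ has to be held fixed in the proof, and that the factor $q$ cannot be lowered in general.

**Example 4.1.** Let $n=1$, $A=a$, $B=1$ and $b=-(a+1)$. Then (1.3) and (1.4) hold, $x^*=-1$, and $q=(1+\theta)/(a-\theta)$. The first iterate is

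$$x^1=\frac{b+(1-\theta)|x^0|}{a-\theta\operatorname{sign}(x^0)}.$$

It tends to $b/(a-\theta)$ as $x^0\downarrow0$ and to $b/(a+\theta)$ as $x^0\uparrow0$. So the map $x^0\mapsto x^1$ is discontinuous, although every $T_D$ is a contraction. Moreover,

$$\lim_{x^0\downarrow0}\frac{|x^1-x^*|}{|x^0-x^*|}=\left|1-\frac{a+1}{a-\theta}\right|=q.$$

The second example shows that (3.1) is strictly weaker than (1.4), even for $p=2$.

**Example 4.2.** Let $B=\operatorname{diag}(1,a)$ and $A=aB$. Then $(A-\theta BD)^{-1}B=(aI-\theta D)^{-1}$, so $q=(1+\theta)/(a-\theta)<1$. However, $\|A^{-1}\|_2\|B\|_2=1$, so (1.4) fails at $D=0$.

## 5. Conclusion

Under condition (3.1), the RGN iteration method switches among contractions with a common fixed point, namely the solution of the GAVE. This proves the main theorem of [9] in one paragraph, including the existence and uniqueness of the solution. The argument does not address convergence when (3.1) fails, or the choice of an optimal $\theta$ raised in [9].
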